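\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\im}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf Reconstruction of Generic 2-Connected Directed Networks from the Power Spectra of One Node under Grounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one agent in a consensus network can recover the whole weighted, directed network from power spectra of its own state. The result holds for almost all weights on every graph with $n\ge3$ nodes that remains strongly connected when any one node is deleted. The noise must be stationary, have the same spectrum in all experiments, and excite the agent at $2n$ frequencies. It is otherwise unknown, and may be colored and correlated across nodes. The other nodes are grounded one at a time, and the agent records once while broadcasting and once while silent. A total of $2n-2$ spectra leaves two candidates, the network and its time reversal, and the agent's own weights decide between them. On complete graphs this number of experiments is optimal up to a constant factor. On the same class of graphs, for stable networks of identical agents with unknown linear dynamics and generic couplings, we recover the edges up to a global reversal. For connected undirected networks with arbitrary positive weights, we give a closed formula that uses $n(n-1)$ experiments. The theorems assume exact spectra.
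\end{abstract}

\section{Introduction}

The structure of a networked system must often be inferred from fluctuations caused by noise that nobody controls. In many cases most of the nodes cannot be measured either. This paper treats the extreme case, in which a single node is measured and the spectrum of the noise is entirely unknown.

Most exact reconstruction methods measure every node and assume uncorrelated noises. In that setting, Wiener filtering recovers the links together with certain spurious ones \cite{MS}, and minimum-phase networks are identifiable from their output spectra \cite{HYG}. Optimal sample sizes are known for acyclic networks with equal noise spectra \cite{VDS}. Without structural assumptions, input-output behavior does not determine a network \cite{GW}. Work on partial measurements therefore assumes a known topology \cite{HGB}, aims at the Laplacian eigenvalues \cite{MH}, or treats hidden leaders among measured followers \cite{Ty}.

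More information is available if nodes can be \emph{grounded}, that is, made to broadcast zero. Nabi-Abdolyousefi and Mesbahi \cite{NM} used this operation to identify a network from a few ports; see also \cite{Su}. Their method requires an undirected network, known inputs, controllability and observability, and it grounds all pairs of nodes. Shahrampour and Preciado \cite{SP1,SP2} reconstructed directed networks from $n$ groundings, with noise in place of known inputs. They measure every node, and they assume that the noises are uncorrelated and have a common spectrum. To our knowledge, no earlier result recovers a directed network of unknown topology from one sensor with a linear number of groundings, even with a known input.

We obtain such a result with no model of the noise spectrum. Suppose that deleting any one node leaves the graph strongly connected, and that the noise is stationary, unchanged between experiments, and sufficiently exciting. For almost all weights, $2n-2$ scalar power spectra recorded at one node determine the Laplacian up to time reversal (Theorem~\ref{main}). Uniqueness holds among all networks on $n$ nodes, whatever their topology, weights and noise. The measured node removes the last ambiguity if it knows its own weights. The reconstruction takes polynomially many exact operations and root extractions. Unlike \cite{SP1}, we need the connectivity and genericity assumptions, and we show that with one sensor neither can simply be dropped.

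The proof starts from the observation that silencing the measured node opens the feedback loop through it. The ratio of the two recorded spectra is then the squared modulus of Bode's return difference \cite{Bo}, in which the noise cancels. This yields the characteristic polynomials of $2n$ principal submatrices of the Laplacian. By a theorem of Loewy \cite{Lo}, the full list of $2^n$ principal minors determines a matrix up to diagonal similarity and transposition, under irreducibility and a rank condition. See \cite{AA} for an exact criterion and \cite{Pe} for the relation to time reversal of Markov chains. As in \cite{AA}, we use Jacobi's identity to obtain products of cofactors. Our products, however, are polynomials in a single variable, and they can be factored in exponentially many ways. The main step is to prove, by a monodromy argument, that one linear relation singles out the correct factorization.

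Section II fixes the model and the assumptions. Section III.A treats undirected networks, and Section III.B contains the main theorem. Section III.C extends it to general dynamics, and Section III.D gives lower bounds and counterexamples. Section IV concludes.

\section{Preliminaries \& Problem Description}

Let $\mathcal D$ be a directed graph on the nodes $1,\dots,n$, where $n\ge3$. An edge from $j$ to $i$ has weight $a_{ij}>0$, and we then say that $i$ listens to $j$. All other $a_{ij}$, including $a_{ii}$, are zero. The in-degrees are $d_i=\sum_j a_{ij}$, and the Laplacian is $L=\diag(d)-[a_{ij}]$. The network is undirected if $L=L^T$. The phrase \emph{almost all} refers to Lebesgue measure.

\begin{definition}[2-Connected Graph]
The graph $\mathcal D$ is \emph{2-connected} if deleting any one node leaves a strongly connected graph.
\end{definition}

Such a graph is itself strongly connected. Hence $0$ is a simple eigenvalue of $L$, with right eigenvector $\one$ and a positive left eigenvector $\pi$. The \emph{time reversal} of $L$ is
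\[
L^\dagger=\diag(\pi)^{-1}L^T\diag(\pi).
\]
It is a Laplacian of the graph obtained by reversing every edge. Two matrices are \emph{diagonally similar} if they are conjugate by an invertible diagonal matrix.

\begin{definition}[Grounding]
When a set $U$ of nodes is grounded, its members broadcast zero and continue to update their own states:
\begin{equation}\label{dyn}
\dot x_i=-d_ix_i+\sum_{k\notin U}a_{ik}x_k+w_i,\qquad y=x_1 .
\end{equation}
We write $S_U(\omega)$ for the power spectral density of $y$ in this experiment.
\end{definition}

The nodes outside $U$ follow the grounded consensus of \cite{NM,SP1}. Only node 1 is measured. When $1\in U$, it is silent but still listens. If the consensus value drifts, $S_U(\omega)$ is understood, for $\omega\neq0$, as the spectral density of $\dot y$ divided by $\omega^2$.

We make two assumptions on the noise.

\begin{description}
\item[A1.] The vector $w$ is zero-mean and wide-sense stationary. Its spectral density matrix $W(\omega)$ is unknown and is the same in all experiments.
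\item[A2.] The recorded spectra are positive on a set $\Omega$ of at least $2n$ positive frequencies.
\end{description}

The transfer function from $w_1$ to $y$ does not vanish at any $\omega\ne0$, as the proof of Lemma~\ref{ratio} shows. Thus (A2) holds if $W$ is positive definite on $\Omega$. It also holds if noise enters at node 1 only and has positive density on $\Omega$.

A Laplacian $\hat L$ on $n$ nodes, with any topology, is \emph{consistent} with a set of experiments if some noise satisfying (A1) makes it produce the recorded spectra on $\Omega$. Our task is to determine which Laplacians can be consistent. Hats mark the quantities that belong to such a competitor.

\section{Main Results}

Let $M$ be an $n\times n$ matrix. Denote by $\chi_U(s)$ the determinant of $sI+M$ with the rows and columns in $U$ deleted. We abbreviate $\chi=\chi_\emptyset$, $\chi_j=\chi_{\{j\}}$ and $\chi_{1U}=\chi_{\{1\}\cup U}$. For $U\subseteq\{2,\dots,n\}$, define the \emph{return difference}
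\begin{equation}\label{F}
F_U(s)=\frac{\chi_U(s)}{(s+M_{11})\,\chi_{1U}(s)} .
\end{equation}
The following lemma eliminates the noise.

\begin{lemma}\label{ratio}
Assume (A1)--(A2), and let $M=L$ and $1\notin U$. Then
\begin{equation}\label{eqratio}
S_{\{1\}\cup U}(\omega)=|F_U(\im\omega)|^2\,S_U(\omega),\qquad\omega\in\Omega .
\end{equation}
Every Laplacian consistent with these two experiments has $\hat F_U=F_U$.
\end{lemma}

\begin{proof}
Let $T$ be the set of nodes outside $\{1\}\cup U$, and let $N$ be the principal submatrix of $L$ on $T$. Put $b=(a_{1k})_{k\in T}$, $c=(a_{k1})_{k\in T}$ and
\begin{equation}\label{xi}
\xi=w_1+b^T(sI+N)^{-1}w_T .
\end{equation}
Eliminating $x_T$ from \eqref{dyn} gives $(s+d_1)y=\xi$ when node 1 is silent. When it broadcasts, we get
\[
\bigl(s+d_1-b^T(sI+N)^{-1}c\bigr)\,y=\xi .
\]
The factor on the left is a Schur complement, equal to $\chi_U/\chi_{1U}$. By Gershgorin's theorem, the zeros of $\chi_U$ and $\chi_{1U}$ lie in the open left half-plane or at $0$. The spectrum of $\xi$ is the same in both experiments, which proves \eqref{eqratio}.

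The function $|F_U(\im\omega)|^2$ is a quotient of monic polynomials in $\omega^2$ of degree $n-|U|$, and so is $|\hat F_U(\im\omega)|^2$. The numerator of their difference has degree at most $2n-1$ in $\omega^2$ and vanishes on $\Omega$, so it is zero. Hence $E=F_U/\hat F_U$ satisfies $E(s)E(-s)=1$. It has no zeros or poles in the open right half-plane, and therefore none in the left one. It has modulus one on the imaginary axis, and $E(\infty)=1$. Thus $E=1$.
\end{proof}

In practice, $F_U$ is obtained from \eqref{eqratio} by rational interpolation and scalar spectral factorization.

\subsection{Undirected Laplacian Identification from One Node}

\begin{problem}\label{pu}
Recover a connected undirected network from $S_U$ and $S_{\{1\}\cup U}$, where $U$ ranges over the subsets of $\{2,\dots,n\}$ with one or two elements.
\end{problem}

Here we need neither genericity nor observability.

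\begin{theorem}\label{undir}
Assume (A1)--(A2) in Problem~\ref{pu}. Put $r_j=1/F_{\{j\}}(0)$ and $r_{jk}=1/F_{\{j,k\}}(0)$. Let $N$ be $L$ without its first row and column, and let $\Gamma=d_1N^{-1}$. Then
\[
\Gamma_{jj}=r_j,\qquad
\Gamma_{jk}=r_{jk}-\sqrt{(r_j-r_{jk})(r_k-r_{jk})},
\]
and the spectra determine $L$.
\end{theorem}

\begin{proof}
View the weights as conductances. The Schur complement $d_1F_U(0)$ is the effective conductance between node 1 and the set $U$. Hold node 1 at potential 0 and $U$ at potential 1. The currents $\iota$ injected at $U$ then satisfy $[N^{-1}]_{UU}\,\iota=\one$. Summing them gives $F_U(0)=\one^T\Gamma_{UU}^{-1}\one$. In particular, $r_j=\Gamma_{jj}$.

Let $\alpha=\Gamma_{jj}-\Gamma_{jk}$ and $\beta=\Gamma_{kk}-\Gamma_{jk}$. Both are nonnegative by the maximum principle, and $\alpha+\beta>0$ because $\Gamma$ is positive definite. Inverting a $2\times2$ matrix gives
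\[
r_{jk}=\Gamma_{jk}+\frac{\alpha\beta}{\alpha+\beta}.
\]
So $r_j-r_{jk}=\alpha^2/(\alpha+\beta)$ and $r_k-r_{jk}=\beta^2/(\alpha+\beta)$, and the formula follows.

Since $L\one=0$ and $L=L^T$, the matrix $\Gamma$ determines $L/d_1$. Choose $j\ne1$ such that node 1 has a neighbor other than $j$. The expansion $F_{\{j\}}(s)=1-s^{-2}\sum_{k\ne j}a_{1k}^2+O(s^{-3})$ at infinity then fixes the scale.
\end{proof}

\subsection{Directed Laplacian Identification from One Node}

We now drop symmetry, and we ground at most one unmeasured node at a time. Let
\[
\mathcal U=\bigl\{\emptyset,\{2\},\dots,\{n-1\}\bigr\}.
\]

\begin{problem}\label{pd}
Recover a directed network from the $2n-2$ spectra $S_U$ and $S_{\{1\}\cup U}$, $U\in\mathcal U$.
\end{problem}

For a complex $n\times n$ matrix $M$, define
\[
\phi_j=[\adj(sI+M)]_{1j},\qquad \psi_j=[\adj(sI+M)]_{j1},
\]
and put $q_j=\phi_j\psi_j$. Then $\phi_1=\psi_1=\chi_1$, and transposing $M$ exchanges $\phi_j$ and $\psi_j$. A prime denotes $d/ds$.

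\begin{lemma}\label{ident}
The following hold for every $M$.

(a) For $j\ge2$, we have $q_j=\chi_1\chi_j-\chi\,\chi_{1j}$.

(b) We have $\sum_{j=2}^n(\phi_j'\psi_j-\phi_j\psi_j')=0$.

(c) Suppose that $\chi$ and $\chi_1$ are coprime. Then $\chi$, together with any nonzero constant multiples of $\phi_1,\dots,\phi_n$, determines $M$ up to diagonal similarity.
\end{lemma}

\begin{proof}
Part (a) is Jacobi's identity for a $2\times2$ minor of the adjugate.

For (b), note that $\sum_{j=1}^n\phi_j(s)\psi_j(t)$ is the $(1,1)$ entry of $\adj(sI+M)\adj(tI+M)$. The two factors commute, so the sum is symmetric in $s$ and $t$. Apply $\partial_s-\partial_t$ at $t=s$. The term $j=1$ drops out.

For (c), the first row of $\adj(sI+M)(sI+M)=\chi I$ gives
\begin{equation}\label{mult}
s\phi_k\equiv-\sum_j\phi_jM_{jk}\pmod{\chi}.
\end{equation}
So the span of the $\phi_j$ is an ideal of the $n$-dimensional algebra $\mathbb C[s]/(\chi)$. It contains the unit $\chi_1$, and hence the $\phi_j$ form a basis. By \eqref{mult}, $-M$ is the matrix of multiplication by $s$ in this basis. Rescaling the basis vectors is a diagonal similarity.
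\end{proof}

The problem is therefore to decide which zeros of $q_j$ belong to $\phi_j$. We will show that part (b) settles this.

Let $\mathcal M$ be the space of complex matrices whose off-diagonal entries vanish outside the pattern of $\mathcal D$, with a free diagonal. Let $X$ be the matrix with this pattern whose free entries are independent indeterminates. We regard $\chi_U$, $\phi_j$ and $\psi_j$ also as polynomials in $X$, evaluated at $X=sI+M$. Put $\mathcal P=\{\phi_j,\psi_j:2\le j\le n\}$.

\begin{definition}[Regular Matrix]
A matrix $M\in\mathcal M$ is \emph{regular} if the following hold in $\mathbb C[s]$.
\begin{description}
\item[R1.] The fraction \eqref{F} is in lowest terms for each $U\in\mathcal U$, and $\chi_1$ is coprime to $\chi_{12}$.
\item[R2.] Each member of $\mathcal P$ has the largest degree that it attains on $\mathcal M$, and the product of all members has only simple zeros.
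\end{description}
\end{definition}

\begin{lemma}\label{irr}
Let $\mathcal D$ be 2-connected. Then $\det X$ and the cofactors of $X$ are irreducible and pairwise non-proportional. Each involves every free entry of its submatrix. The regular matrices form the complement of the zero set of a nonzero polynomial on $\mathcal M$.
\end{lemma}

\begin{proof}
A square pattern of order $m$ is \emph{fully indecomposable} if it has no zero block of size $p\times(m-p)$ with $0<p<m$. By classical results of Frobenius and K\H{o}nig, the generic determinant of such a pattern is irreducible and involves every free entry \cite[Secs.~4.2, 9.2]{BR}.

Consider a zero block of $X$, with nonempty row set $T_1$ and column set $T_2$. These sets are disjoint because the diagonal is free. No node of $T_1$ listens to a node of $T_2$, so $T_1\cup T_2$ induces a subgraph that is not strongly connected. Hence $|T_1|+|T_2|\le n-2$. It follows that $X$ and all its square submatrices of order $n-1$ are fully indecomposable. Different minors use different rows or columns, so they are not proportional.

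The substitution $X=sI+M$ preserves irreducibility, since $(s,M)\mapsto(s,sI+M)$ is an invertible linear map. For $U\in\mathcal U$, the irreducible polynomial $\chi_U$ has larger degree than each of $s+M_{11}$ and $\chi_{1U}$, so it divides neither. Likewise, $\chi_1$ does not divide $\chi_{12}$. The product in (R2) is squarefree. So the resultants, leading coefficients and discriminant that express (R1) and (R2) are nonzero polynomials in $M$.
\end{proof}

For regular $M$, let $Z_j$ be the set of zeros of $q_j$. Given one coefficient $\gamma_z$ for each zero, define the polynomial
\begin{equation}\label{Lam}
\Lambda_\gamma(M,s)=\sum_{j=2}^n\ \sum_{z\in Z_j}\gamma_z\,\frac{q_j(s)}{s-z}.
\end{equation}
Let $\epsilon_z=1$ on the zeros of $\phi_j$ and $\epsilon_z=-1$ on those of $\psi_j$. Lemma~\ref{ident}(b) says that $\Lambda_\epsilon=0$. On a ball of regular matrices the zeros are analytic functions of $M$, so a fixed vector $\gamma$ makes sense throughout the ball.

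\begin{lemma}\label{rigid}
Let $\mathcal D$ be 2-connected, and let $B\subset\mathcal M$ be an open ball of regular matrices. Suppose that a constant vector $\gamma$ satisfies $\Lambda_\gamma(M,s)=0$ for all $M\in B$ and all $s$. Then $\gamma$ is a multiple of $\epsilon$.
\end{lemma}

\begin{proof}
We first show that $\gamma$ is constant on the zeros of each member of $\mathcal P$. Fix $P\in\{\phi_j,\psi_j\}$ and a node $i\notin\{1,j\}$. Write $\partial_i=\partial/\partial X_{ii}$.

\emph{Step 1: a two-parameter deformation.} Let $\mathcal P_i=\mathcal P\setminus\{\phi_i,\psi_i\}$, which contains $P$. By Lemma~\ref{irr}, each $Q\in\mathcal P_i$ is irreducible and has $\partial_iQ\ne0$. We may therefore fix $M\in B$ at which $Q$ and $\partial_iQ$ are nonzero and coprime in $\mathbb C[s]$, for all $Q\in\mathcal P_i$.

Distinct terms in the expansion of a minor have distinct off-diagonal parts. So the generic degree of $Q$ in $s$ is the largest number of diagonal entries in a term. By (R2), this gives $\deg\partial_iQ<\deg Q$ at $M$. The rational functions
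\[
R_Q(s)=-Q(s)/\partial_iQ(s),\qquad Q\in\mathcal P_i,
\]
have disjoint, nonempty sets of zeros. In particular, they are pairwise distinct.

Obtain $M(\kappa,\tau)\in\mathcal M$ by adding $\tau$ to $M_{ii}$ and then dividing row $i$ by $1+\kappa$. Up to a constant factor, this replaces each $Q\in\mathcal P$ by
\[
Q(s)+(\kappa s+\tau)\,\partial_iQ(s).
\]
For small $\kappa$, this has the same degree as $Q$ for every $\tau\in\mathbb C$. The zeros of $\phi_i$ and $\psi_i$ do not move. The zeros of $Q\in\mathcal P_i$ become the solutions of $R_Q(s)-\kappa s=\tau$. They are simple unless $\tau$ lies in the finite set
\[
C_Q(\kappa)=\{R_Q(z)-\kappa z:\ R_Q'(z)=\kappa\}.
\]

\emph{Step 2: the branch points can be separated.} We claim that there are arbitrarily small $\kappa$ for which $C_P(\kappa)$ is disjoint from every other $C_Q(\kappa)$. Take a disc of values of $\kappa$, as close to $0$ as desired, on which all solutions of the equations $R_Q'(z)=\kappa$ are analytic in $\kappa$. Suppose that no point of the disc works. There are finitely many branches, so for some $Q\ne P$ there are branches $z(\kappa)$ and $\tilde z(\kappa)$ with
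\[
R_P(z)-\kappa z\equiv R_Q(\tilde z)-\kappa\tilde z .
\]
Differentiate in $\kappa$ and use $R_P'(z)=R_Q'(\tilde z)=\kappa$. This gives $z=\tilde z$, and hence $R_P(z)=R_Q(z)$. The function $z(\kappa)$ is not constant, so $R_P=R_Q$, a contradiction.

\emph{Step 3: monodromy.} Fix such a $\kappa$ with $M(\kappa,0)\in B$, and let $C=\bigcup_QC_Q(\kappa)$. Then $0\notin C$. The fundamental group of $\mathbb C\setminus C$, based at $\tau=0$, is generated by loops that run to one point of $C$, circle it, and return along the same path.

A loop around a point outside $C_P(\kappa)$ fixes the zeros of $P$. A loop around a point of $C_P(\kappa)$ induces a permutation $\sigma$ of the zeros of $P$. By Step 2, it fixes the zeros of all other members of $\mathcal P$. Continue the identity $\Lambda_\gamma=0$ along this loop and subtract the original identity. The result is
\[
q_j(s)\sum_{P(z)=0}\gamma_z\Bigl(\frac1{s-\sigma(z)}-\frac1{s-z}\Bigr)=0 ,
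\]
so $\gamma_{\sigma(z)}=\gamma_z$.

The zeros of $P$ form the covering $s\mapsto R_P(s)-\kappa s$ of $\mathbb C\setminus C$. Its total space is the plane with finitely many points removed, which is connected. So the loops act transitively on the zeros of $P$, and $\gamma$ is constant on them.

\emph{Step 4: comparison of the constants.} Let $u_j$ and $v_j$ be the values of $\gamma$ on the zeros of $\phi_j$ and $\psi_j$. Since $d/ds=\sum_i\partial_i$, the hypothesis becomes the following polynomial identity in $X$:
\[
\sum_{j\ge2}\ \sum_{i\notin\{1,j\}}\bigl(u_j\psi_j\,\partial_i\phi_j+v_j\phi_j\,\partial_i\psi_j\bigr)=0 .
\]
The summand with indices $(j,i)$ is homogeneous of degree one in each of the rows $1,i,j$ of $X$, and of degree two in every other row. So the identity splits into one equation for each unordered pair $\{i,j\}$:
\begin{multline}\label{pair}
u_j\psi_j\partial_i\phi_j+v_j\phi_j\partial_i\psi_j\\
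+u_i\psi_i\partial_j\phi_i+v_i\phi_i\partial_j\psi_i=0 .
\end{multline}

Write
\[
X=\begin{pmatrix}X_{11}&-b^T\\-c&N\end{pmatrix},\qquad H=N^{-1}.
\]
Then $\phi_j=(b^TH)_j\det N$ and $\psi_j=(Hc)_j\det N$. Differentiating, we find
\[
\partial_i\phi_j=H_{ii}\phi_j-H_{ij}\phi_i,\qquad
\partial_i\psi_j=H_{ii}\psi_j-H_{ji}\psi_i .
\]
Equation \eqref{pair} now reads
\begin{multline*}
(u_j+v_j)H_{ii}\,\phi_j\psi_j+(u_i+v_i)H_{jj}\,\phi_i\psi_i\\
=(u_j+v_i)H_{ij}\,\phi_i\psi_j+(u_i+v_j)H_{ji}\,\phi_j\psi_i .
\end{multline*}

Let $K$ be the field of rational functions in the entries of $N$. Over $K$, the polynomials $\phi_i$ and $\phi_j$ are linear forms in $b$. They are independent, for otherwise the irreducible polynomial $\phi_i$ would divide $\phi_j$ or a nonzero polynomial free of $b$. In the same way, $\psi_i$ and $\psi_j$ are independent linear forms in $c$. So the four products above are linearly independent over $K$.

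No entry of $H$ is zero, because $\mathcal D$ without node 1 is strongly connected. Hence $u_j+v_j=0$ and $u_j+v_i=0$ for all $i\ne j$. All the $u_j$ are therefore equal, and $v_j=-u_j$.
\end{proof}

This gives an inverse eigenvalue theorem for nonsymmetric matrices.

\begin{corollary}\label{inv}
Let $\mathcal D$ be 2-connected. The following hold for almost every real $M\in\mathcal M$. They also hold for $M=L$, for almost all positive weights on $\mathcal D$.

(a) The matrix $M$ is regular, and the only integer vectors $\gamma$ with $\Lambda_\gamma(M,1)=0$ are the multiples of $\epsilon$.

(b) Every complex $n\times n$ matrix $\hat M$ with $\hat F_U=F_U$ for all $U\in\mathcal U$ is diagonally similar to $M$ or to $M^T$.
\end{corollary}

\begin{proof}
(a) Let $\mathcal L$ be the set of real matrices in $\mathcal M$, or the set of Laplacians of $\mathcal D$. Every real $M\in\mathcal M$ close to a point $L_0\in\mathcal L$ can be written as
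\begin{equation}\label{gauge}
M=DLD^{-1}+\lambda I,
\end{equation}
with $L\in\mathcal L$ close to $L_0$, $D$ diagonal and close to $I$, and $\lambda$ close to $0$. This is trivial in the first case. In the second, continue the simple eigenpair $(0,\one)$ of $L_0$ to an eigenpair $(\lambda,v)$ of $M$, and take $D=\diag(v)$.

Regularity is preserved by \eqref{gauge}, and regular real matrices are dense. So $\mathcal L$ has a regular element. By Lemma~\ref{irr}, almost all of its elements are regular.

Cover these elements by countably many balls $B$ of regular matrices. Fix one ball and an integer vector $\gamma$ that is not a multiple of $\epsilon$. The function $\Lambda_\gamma(\cdot,1)$ is real-analytic on the convex set $B\cap\mathcal L$. Suppose that it vanishes identically there. For real $s$ near 1, homogeneity gives
\[
\Lambda_\gamma(L,s)=s^{2n-3}\Lambda_\gamma(L/s,1)=0 .
\]
So $\Lambda_\gamma(L,s)=0$ for all $s$. Under \eqref{gauge} we have $\Lambda_\gamma(M,s)=\Lambda_\gamma(L,s+\lambda)$. Thus $\Lambda_\gamma$ vanishes on an open set of real matrices, and hence on $B$. This contradicts Lemma~\ref{rigid}. The zero set of $\Lambda_\gamma(\cdot,1)$ in $B\cap\mathcal L$ is therefore null. A countable union over $B$ and $\gamma$ proves (a).

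(b) Let $M$ satisfy (a). By (R1), the monic numerators and denominators in \eqref{F} agree for $M$ and $\hat M$. The greatest common divisor of the denominators for $U=\emptyset$ and $U=\{2\}$ is $s+M_{11}$, so $\hat M_{11}=M_{11}$. Hence $\hat\chi_U=\chi_U$ and $\hat\chi_{1U}=\chi_{1U}$ for $U\in\mathcal U$. The identities
\begin{equation}\label{last}
\chi'=\sum_{j\ge1}\chi_j,\qquad \chi_1'=\sum_{j\ge2}\chi_{1j}
\end{equation}
extend this to $U=\{n\}$.

By Lemma~\ref{ident}(a), $\hat\phi_j\hat\psi_j=q_j$ for every $j\ge2$. The zeros of $q_j$ are simple, so these factorizations define a sign vector $\hat\epsilon$. Lemma~\ref{ident}(b), applied to $\hat M$, gives $\Lambda_{\hat\epsilon}(M,1)=0$. Hence $\hat\epsilon=\pm\epsilon$. Either every $\hat\phi_j$ is a nonzero multiple of $\phi_j$, or every $\hat\phi_j$ is a nonzero multiple of $\psi_j$. The polynomials $\chi$ and $\chi_1$ are coprime by (R1), and Lemma~\ref{ident}(c) completes the proof.
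\end{proof}

We can now solve Problem~\ref{pd}.

\begin{theorem}\label{main}
Let $\mathcal D$ be a 2-connected directed graph on $n\ge3$ nodes. For almost all positive weights, the following hold for every noise satisfying (A1)--(A2).

(i) No Laplacian other than $L$ and $L^\dagger$ is consistent with the $2n-2$ experiments of Problem~\ref{pd}.

(ii) The first rows of $L$ and $L^\dagger$ differ. So the spectra and the weights used by node 1 determine $L$. These weights are not needed if $\Omega$ is an interval and the noises are known to be uncorrelated with a common spectrum.

(iii) The pair $\{L,L^\dagger\}$ can be computed from the spectra at $2n$ frequencies. This takes polynomially many exact operations on real numbers (arithmetic, comparison and rounding), together with finding the zeros of $O(n)$ polynomials of degree at most $2n$.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{ratio} and Corollary~\ref{inv}, a consistent $\hat L$ is diagonally similar to $L$ or to $L^\dagger$. If $\hat L=D^{-1}LD$, then $\hat L\one=0$ puts $D\one$ in the kernel of $L$. So $D$ is scalar and $\hat L=L$. The same argument applies to $L^\dagger$.

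(ii) Choose $j$ with $a_{j1}>0$. By 2-connectivity, there is $k\ne j$ with $a_{1k}>0$. Let $N$ be $L$ without its first row and column. It is an irreducible nonsingular M-matrix, so $N^{-1}$ has positive entries. It does not depend on the weights $a_{1l}$. From $\pi^TL=0$ we get
\[
-L^\dagger_{1j}=a_{j1}\frac{\pi_j}{\pi_1}=a_{j1}\sum_l a_{1l}[N^{-1}]_{lj}.
\]
This is strictly increasing in $a_{1k}$, so it equals $a_{1j}$ only on a null set of weights.

Suppose now that $W(\omega)$ is a scalar matrix and that $\Omega$ is an interval. By \eqref{xi}, the ratio $S_{\{1,l\}}/S_{\{1\}}$ agrees on $\Omega$ with a rational function of $\omega$ whose expansion at infinity is $1-a_{1l}^2\omega^{-2}+o(\omega^{-2})$. This gives $a_{1l}$ for $l<n$. The value of $d_1$, which $L$ and $L^\dagger$ share, then gives $a_{1n}$.

(iii) Compute the $F_U$ by Lemma~\ref{ratio}. Obtain the polynomials $q_j$ as in the proof of Corollary~\ref{inv}(b), using \eqref{last}. Find their zeros, and evaluate $q_j(s)/(s-z)$ at $s=1$ for each zero. Conjugate zeros have the same sign $\epsilon_z$, so add their two values. We obtain $m\le2n^2$ real numbers. By Corollary~\ref{inv}(a), their integer relations are exactly the multiples of one vector of signs, which has length $\sqrt m$.

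Given $m$ real numbers, the algorithm of H\aa stad, Just, Lagarias and Schnorr \cite{HJLS} either finds a nonzero integer relation or proves that none is shorter than $2^k$. It uses $O(m^3(k+m))$ operations. With $k=m$ it must return a relation, which gives $\pm\epsilon$.

The two choices of sign give the $\phi_j$ and the $\psi_j$ up to constants. Equation \eqref{mult} then yields matrices diagonally similar to $L$ and $L^\dagger$. For each such matrix $\tilde L$, take a null vector $v$ and return $\diag(v)^{-1}\tilde L\diag(v)$.
\end{proof}

\begin{remark}
The ratios in \eqref{eqratio} depend continuously on the Laplacian. Fit them by least squares at $2n$ frequencies, over a compact set of Laplacians that contains $L$ and whose members have the correct first row. The proof above shows that $L$ is the only exact fit. So the estimate converges to $L$ whenever the spectral estimates converge. We claim no rate, and the problem may be badly conditioned for large $n$.
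\end{remark}

\subsection{Boolean Reconstruction with Unknown Agent Dynamics}

Consider identical agents with a nonzero, strictly proper, real rational transfer function $h$. They are coupled through a real matrix $G=[g_{ik}]$ with entries of either sign:
\begin{equation}\label{gen}
x_i=h(s)\Bigl(g_{ii}x_i+\sum_{k\notin U,\,k\ne i}g_{ik}x_k+w_i\Bigr),\qquad y=x_1 .
\end{equation}
This is the model of \cite{SP2}, where $h$ is known and every node is measured. Put $\zeta=1/h$. We call $(G,h)$ \emph{stable} if, on the closed right half-plane, $\zeta$ avoids $g_{11}$ and the eigenvalues of the matrices obtained from $G$ by deleting $U$ or $\{1\}\cup U$, for $U\in\mathcal U$.

\begin{problem}
With $G$, $h$ and the noise all unknown, recover the edges of $G$ from the experiments of Problem~\ref{pd}.
\end{problem}

\begin{theorem}\label{boolean}
Let $\mathcal D$ be 2-connected, and assume (A1)--(A2) with $\Omega$ an interval. For almost every real $G\in\mathcal M$, the following holds. Suppose that $(G,h)$ is stable, and that a stable pair $(\hat G,\hat h)$ on $n$ nodes produces the same spectra under some noise satisfying (A1). Then there are $\alpha\ne0$ and $\beta$ such that $\alpha\hat G+\beta I$ is diagonally similar to $G$ or to $G^T$. In particular, the graph of $\hat G$ is $\mathcal D$ or its reversal. If $\hat h=h$, one can take $\alpha=1$ and $\beta=0$.
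\end{theorem}

\begin{proof}
Let $M=-G$ satisfy Corollary~\ref{inv}, and put $\hat M=-\hat G$. Repeat the proof of Lemma~\ref{ratio} with $\zeta(s)$ in place of $s$. The ratio of the spectra is $|F_U(\zeta(\im\omega))|^2$. The rational function $F_U\circ\zeta$ equals 1 at infinity, and by stability it has no zeros or poles in the right half-plane. Its modulus on an interval therefore determines it, so
\begin{equation}\label{comp}
F_U\circ\zeta=\hat F_U\circ\hat\zeta,\qquad U\in\mathcal U .
\end{equation}

By L\"uroth's theorem, the field generated by $F_\emptyset$ and $F_{\{2\}}$ is $\mathbb C(f)$ for a single rational function $f$. By (R1), the only common pole of $F_\emptyset$ and $F_{\{2\}}$ is $-M_{11}$, and it is a simple pole of at least one of them. So the fiber of $f$ through $-M_{11}$ is one simple point, and $f$ has degree one. The independent variable is thus a rational expression in $F_\emptyset$ and $F_{\{2\}}$.

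It follows from \eqref{comp} that $\zeta=\rho\circ\hat\zeta$ for some rational $\rho$, and then $\hat F_U=F_U\circ\rho$. Since $\deg\hat F_\emptyset\le n=\deg F_\emptyset$, the function $\rho$ has degree one. Both $\zeta$ and $\hat\zeta$ are infinite at infinity, so $\zeta=\alpha\hat\zeta+\beta$. Hence $\alpha\hat M-\beta I$ has the same return differences as $M$, and Corollary~\ref{inv}(b) applies.
\end{proof}

\subsection{Limits of Identification from One Node}

In this subsection arbitrary sets of nodes may be grounded.

\begin{proposition}\label{limits}
Consider \eqref{dyn} with unit white noise entering at node 1 only.

(a) For strongly connected $\mathcal D$, the Laplacians $L$ and $L^\dagger$ give the same spectrum in every experiment.

(b) On the complete directed graph, for almost all weights, any strategy with at most $n/2-1$ experiments leaves infinitely many consistent Laplacians. This holds even if the strategy is adaptive and the first row of $L$ is known.

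(c) If two unmeasured nodes of a 2-connected graph are never grounded, then for almost all weights some Laplacian other than $L$ and $L^\dagger$ is consistent.

(d) Theorem~\ref{main}(i) fails for all weights on some strongly connected graphs, and for some weights on some 2-connected graphs, even if every experiment is performed.
\end{proposition}

\begin{proof}
For $1\notin U$, the spectra are $S_U=|\chi_{1U}/\chi_U|^2$ and $S_{\{1\}\cup U}=|\im\omega+d_1|^{-2}$. They depend only on principal minors, which proves (a).

(b) Each spectrum depends on at most $2n-1$ polynomial functions of the $(n-1)^2$ unknown weights. Moreover, $(n/2-1)(2n-1)<(n-1)^2$. There are finitely many sequences of experiments. For each of them, the constant rank theorem gives a curve of networks with the same data through almost every $L$. Take the sequence that the strategy selects for $L$. The strategy makes the same choices and sees the same data along the corresponding curve.

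(c) Exchange the labels of the two nodes. The data do not change. If their in-degrees differ, the new diagonal differs from the common diagonal of $L$ and $L^\dagger$.

(d) On a directed ring, $F_\emptyset=1-\prod_id_i/(s+d_i)$, and $F_U=1$ for $U\ne\emptyset$. The order of the nodes along the ring is therefore invisible, which gives more than two candidates for $n\ge4$.

For the second claim, take two disjoint directed triangles. Add nodes 1 and 2, each joined in both directions to every other node, and give all edges weight one. This graph is 2-connected. Every subset of a triangle is preserved by some transposition of its nodes, and a transposition reverses the triangle. So all four orientations of the two triangles give the same spectrum in every experiment.
\end{proof}

\section{Conclusions}

Grounding can take the place of measurement. On every 2-connected directed graph with generic weights, one agent that knows its own weights can reconstruct the whole consensus network from $2n-2$ exact spectra of its own state. The noise need only be stationary, sufficiently exciting and unchanged between experiments. On complete graphs, the number of experiments is optimal up to a constant factor. Under the same graph and genericity conditions, these experiments give the edges, up to reversal, of a stable network of identical agents with unknown dynamics. Connected undirected networks with arbitrary weights are recovered in closed form when pairs of nodes are grounded. It remains open to characterize the identifiable graphs that are not 2-connected, and to bound the observation time needed for a given accuracy.

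\end{document}
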